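# THE SPECTRUM OF A SMOOTHED COVARIANCE FUNCTION: BULK, EDGE AND OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang (2016) observed that, for non-dense functional data, the asymptotic variance of the local linear covariance estimator doubles on the diagonal. The entries of a Gaussian orthogonal matrix do the same, and we ask whether the estimator has the spectrum of a Wigner-type matrix. We show that it does, on the scale $\tau=(nm^2h)^{-1/2}$, where $n$ is the number of subjects, $m$ the effective number of measurements per subject and $h$ the bandwidth. The eigenvalues of this size obey a deformed semicircle law, locally at each interior time point. The most negative eigenvalue, divided by $\tau$, converges to an explicit edge. In a finite-rank model, a principal component of variance $\theta\tau$ separates from the noise exactly when $\theta$ exceeds a positive threshold. Consequences include a consistent rank estimator and the first-order effect of deleting the negative eigenvalues. We assume a known mean, Lipschitz paths, nonzero measurement error, moments of all orders, weights under which no small group of subjects dominates, and $n^{-1/3+\epsilon}\le h=o\{(nm^2)^{-1/7}\}$. This covers the usual bandwidths for non-dense and dense data and part of the ultra-dense range.

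*Key words and phrases.* Functional principal components, local linear smoothing, negative eigenvalues, phase transition, weighing schemes.

## 1. Introduction

Principal component analysis of discretely observed curves usually has two steps. Products of pairs of observations are pooled and smoothed into a covariance surface, and that surface is then diagonalized [Yao, Müller and Wang (2005)]. The output contains a few large eigenvalues and many small ones of both signs. The analyst has to decide which of these are real and what to do with the rest.

The leading eigenvalues and eigenfunctions are well understood. Hall, Müller and Wang (2006) showed that a fixed eigenfunction can be estimated at a one-dimensional rate, and uniform rates appear in Li and Hsing (2010) and Holzmann and Wilk (2026). Zhou, Wei and Yao (2025) allowed the index to diverge, and Yan and Yao (2026) obtained minimax rates for such eigenfunctions with a sieve estimator. These are perturbation results about components that can be estimated consistently. To our knowledge, no limit theory is available for the eigenvalues created by the noise, or for a true component of the same size.

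Our starting point is Theorem 3.2 of Zhang and Wang (2016), which splits the asymptotic variance of the local linear estimator $\hat\gamma(s,t)$ into three parts. Two of them carry the factor $1+I(s=t)$, a feature those authors called the "discontinuity of the asymptotic variance." The same factor is the variance profile of the Gaussian orthogonal ensemble. This suggests reading the estimation error as a random matrix with about $1/h$ rows and asking for its spectrum.

We answer this question for a general weighing scheme, under the assumptions summarized in the abstract and listed in Appendix A. We find the limiting distribution of the small eigenvalues, the edge of the spectrum, and the threshold at which a weak component in a finite-rank model leaves the noise. For sparse data with $h\asymp n^{-1/6}$, the known $L^2$ rate bounds the negative eigenvalues by $O_p(n^{-1/3})$. We show that the most negative one has exact order $n^{-5/12}$ and identify the constant. The theory also describes the common practice of deleting negative eigenvalues. That step removes half of the leading variance from the integrated squared error of non-dense data. On the diagonal, it changes the error from order $n^{-1/3}$ to $n^{-1/4}$ in the same sparse setting.

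Several ingredients come from random matrix theory. Our limit equation is a version of the color equations of Anderson and Zeitouni (2008) for filtered Wigner matrices, and is a quadratic vector equation of the kind studied by Ajanki, Erdős and Krüger (2019). Related spectral laws for sample covariance matrices are due to Bai and Yin (1988) and, with missing entries, Jurczak and Rohde (2017). The threshold is of the type discovered by Baik, Ben Arous and Péché (2005), and our last step in deriving it follows Benaych-Georges and Nadakuditi (2011). For the upper bound on the edge we use Lehner (1999) and Brailovskaya and van Handel (2024).

Those results do not apply directly to $\hat\gamma$. The estimator is nonlinear in the design, its signal may have infinite rank, and its bias and between-subject error can far exceed $\tau$ in operator norm. Moreover, point evaluation is unbounded on $L^2$. The main new step is a decomposition of $\hat\gamma$ into a positive semidefinite operator of low effective rank, a Wigner-type operator, and a remainder that is small as a quadratic form.

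Section 2 sets up the model. Sections 3 and 4 treat the bulk and the extreme eigenvalues, Section 5 the deletion of negative eigenvalues, and Section 6 concludes. Assumptions and proofs are in the Appendices.

## 2. Methodology

As in Theorems 3.2 and 4.2 of Zhang and Wang (2016), we take the mean function to be known. After subtracting it, we observe
$$\delta_{ij}=U_i(T_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N_i,$$
where the $N_i\ge2$ are nonrandom. The $U_i$ are independent copies of a centered process $U$ on $[0,1]$ with covariance $\gamma$. The times $T_{ij}$ have density $f$, and the errors $e_{ij}$ are centered with variance $\sigma^2$.

Let $K_h=K(\cdot/h)/h$, and let the weights $v_i\geq0$ satisfy $\sum_iN_i(N_i-1)v_i=1$. The estimator $\hat\gamma(s,t)$ is the value of $\beta_0$ at the minimum of
$$\sum_{i=1}^n v_i\sum_{j\ne l}\{\delta_{ij}\delta_{il}-\beta_0-\beta_1(T_{ij}-s)-\beta_2(T_{il}-t)\}^2K_h(T_{ij}-s)K_h(T_{il}-t).$$
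We identify kernels with operators on $L^2[0,1]$. The positive eigenvalues of $\hat\gamma$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and the negative ones are $\hat\lambda_{-1}\le\hat\lambda_{-2}\le\cdots$. The corresponding orthonormal eigenfunctions are $\hat\phi_k$.

The sampling plan and the weights enter our limits only through
$$m=\Big\{n\sum_{i=1}^nN_i(N_i-1)v_i^2\Big\}^{-1/2},\qquad \tau=(nm^2h)^{-1/2}.$$
With equal weight per observation (OBS), $m^2$ is the arithmetic mean of the $N_i(N_i-1)$. With equal weight per subject (SUBJ), it is their harmonic mean. Data are non-dense, dense or ultra-dense in the sense of Zhang and Wang (2016) according as $m/n^{1/4}$ tends to zero, a positive constant or infinity.

## 3. Bulk of the spectrum

Define
$$V_1(s,t)=E[\{U(s)^2+\sigma^2\}\{U(t)^2+\sigma^2\}]-\gamma(s,t)^2,\qquad \Omega(s,t)=\frac{V_1(s,t)}{f(s)f(t)}.$$
Thus $V_1\geq\sigma^4$ is the conditional variance of a raw covariance. With $\hat K(\omega)=\int K(u)\cos(\omega u)\,du$, let $\kappa$ be the image of $d\omega/(2\pi)$ under $\omega\mapsto\hat K(\omega)^2$. Then $\int y\,\kappa(dy)=\|K\|^2$. Also $\int y^{1/2}\kappa(dy)<\infty$, because $K$ and $K'$ are square integrable.

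The boundary correction contributes one constant. For $s,x\ge0$, put $\mu_j(s)=\int_{-s}^\infty u^jK(u)\,du$ and
$$K_0(s,x)=K(x-s)\frac{\mu_2(s)-\mu_1(s)(x-s)}{\mu_0(s)\mu_2(s)-\mu_1(s)^2}.$$
Let $c_K\ge1$ be the squared operator norm of $K_0$ on $L^2[0,\infty)$. For $z>0$, consider the equation
$$g(t)=\int_0^1\Omega(t,s)\int\frac{y}{z-yg(s)}\,\kappa(dy)\,ds. \tag{3.1}$$
Call a solution *admissible* if it is continuous, $0\le g<z$ on $[0,1]$, and $c_K\max\{g(0),g(1)\}<z$. Define
$$z_*=\inf\{z>0:\ (3.1)\text{ has an admissible solution}\}.$$

**PROPOSITION 3.1.** *Under* (A1) *and* (B1)–(B2), $0<z_*<\infty$, *and for each $z>z_*$ there is a smallest admissible solution $g_z$. For $t\in(0,1)$ and $y\in[0,1]$, there is a symmetric probability measure $\nu_{t,y}$ on $[-z_*,z_*]$ with*
$$\int\frac{\nu_{t,y}(dx)}{z-x}=\frac1{z-yg_z(t)},\qquad z>z_*.$$
*The measure $\nu_t=\int\nu_{t,y}\,\kappa(dy)$ on $\mathbb R\setminus\{0\}$ satisfies*
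$$0<\int|x|\,\nu_t(dx)<\infty,\qquad \int x^2\,\nu_t(dx)=\|K\|^4\int_0^1\Omega(t,s)\,ds.$$

**THEOREM 3.1.** *Assume* (A1), (B1)–(B2) *and* (C1)–(C2). *Let $\psi$ be continuous and compactly supported, with $|\psi(x)|\le C|x|$. Then, uniformly for $t$ in compact subsets of $(0,1)$,*
$$h\sum_k\psi(\hat\lambda_k/\tau)\hat\phi_k(t)^2\xrightarrow{p}\int\psi\,d\nu_t .$$
*The supremum over $t\in[0,1]$ of the absolute value of the left side is $O_p(1)$, and*
$$h\sum_k\psi(\hat\lambda_k/\tau)\xrightarrow{p}\int_0^1\!\!\int\psi\,d\nu_t\,dt.$$

**REMARK 1.** (i) The estimator has on the order of $1/h$ eigenvalues of size $\tau$, distributed symmetrically about zero in the limit. No assumption is made on the rank or the eigengaps of $\gamma$. If $\Omega$ were constant and $\hat K$ an indicator function, (3.1) would be the quadratic equation of the semicircle law.

(ii) Only the first of the three variance components in Zhang and Wang (2016) appears in the limit. This holds even for ultra-dense data satisfying (C2), where that component is negligible in the pointwise limit theorem. The OBS and SUBJ schemes give the same limit, and at a common bandwidth OBS never has the larger scale $\tau$.

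## 4. Extreme eigenvalues

### 4.1. The edge

**THEOREM 4.1.** *Under* (A1), (B1)–(B2) *and* (C1)–(C2), $\hat\lambda_{-1}/\tau\xrightarrow{p}-z_*$.

Unlike the bulk law, the edge involves $c_K$. This allows for extreme eigenfunctions concentrated within distance $O(h)$ of an endpoint.

### 4.2. A weak component

Now let the process depend on $n$ through
$$U=U^0+(\theta\tau)^{1/2}\xi\phi, \tag{4.1}$$
where $\theta\ge0$ is fixed. The process $U^0$ satisfies (B2), and its covariance has finite rank $r\ge0$ and range $\mathcal R$. The function $\phi$ is Lipschitz, has unit norm and is orthogonal to $\mathcal R$. The score $\xi$ has mean zero, variance one and all moments, and is uncorrelated with $U^0$. Thus $\phi$ is an eigenfunction of $\gamma$ with eigenvalue $\theta\tau$.

Compute $\Omega$, $g_z$ and $z_*$ from $U^0$. Let $P_0^\perp$ be the orthogonal projection onto $\mathcal R^\perp$, regard $g_z$ as a multiplication operator, and put
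$$\Theta(z)=\langle\phi,(z-P_0^\perp g_zP_0^\perp)^{-1}\phi\rangle\quad(z>z_*),\qquad\theta_c=1/\Theta(z_*+).$$

**THEOREM 4.2.** *Assume* (A1), (B1)–(B2), (C1)–(C2) *and model* (4.1). *Then $\Theta$ decreases strictly to zero and $0<\theta_c<\infty$.*

(a) *If $\theta\le\theta_c$, then $\hat\lambda_{r+1}/\tau\xrightarrow{p}z_*$. If $\theta<\theta_c$, then also $\langle\hat\phi_{r+1},\phi\rangle\xrightarrow{p}0$.*

(b) *If $\theta>\theta_c$, let $z_\theta>z_*$ solve $\theta\,\Theta(z_\theta)=1$. Then*
$$\hat\lambda_{r+1}/\tau\xrightarrow{p}z_\theta,\qquad\langle\hat\phi_{r+1},\phi\rangle^2\xrightarrow{p}\frac1{\theta^2|\Theta'(z_\theta)|}>0.$$

The case $\theta=0$ shows that the negative end of the spectrum measures the largest spurious positive eigenvalue.

**COROLLARY 4.1.** *Under the assumptions of Theorem* 4.1, *suppose that $\gamma$ has finite rank $r$. Then $\hat\lambda_{r+1}/|\hat\lambda_{-1}|\xrightarrow{p}1$. For every fixed $c>1$, the estimator*
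$$\hat r=\#\{k\ge1:\hat\lambda_k>c|\hat\lambda_{-1}|\}$$
*satisfies $P(\hat r=r)\to1$.*

**REMARK 2.** (i) The rule needs no estimate of $\sigma^2$, $f$ or fourth moments, and no classification of the sampling plan. Comparing positive with negative eigenvalues is the magnitude criterion proposed by Sibson (1979) for multidimensional scaling. See Li, Wang and Carroll (2013) for rank selection in functional data by information criteria.

(ii) Let $\mu_\phi=\|K\|^2\iint\Omega(t,s)\phi(t)^2\,ds\,dt$. Since $\Theta(z)=z^{-1}+\mu_\phi z^{-3}+O(z^{-5})$, the two limits in (b) are $\theta+\mu_\phi/\theta+O(\theta^{-3})$ and $1-\mu_\phi/\theta^2+O(\theta^{-4})$ for large $\theta$. Writing $\lambda=\theta\tau$, the loss $\mu_\phi/\theta^2$ is $\mu_\phi/(nm^2h\lambda^2)$. This has the one-dimensional form found by Hall, Müller and Wang (2006). Theorem 4.2 follows the loss down to the point where $\hat\phi_{r+1}$ becomes orthogonal to $\phi$.

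(iii) If $U^0$ is a random intercept and the design is uniform, then $\Omega$ is constant. Substituting $w=z/g$ in (3.1) gives
$$z_*^2=\Omega\inf_{w>c_K}\frac{w^2}{2\pi}\int\frac{\hat K(\omega)^2}{w-\hat K(\omega)^2}\,d\omega,$$
and $z_\theta$ solves $z-g_z=\theta$.

## 5. Deleting the negative eigenvalues

A standard way to obtain a valid covariance function is to use
$$\hat\gamma_+(s,t)=\hat\gamma(s,t)-\sum_{k<0}\hat\lambda_k\hat\phi_k(s)\hat\phi_k(t).$$
This cannot increase the $L^2$ error [Hall, Müller and Yao (2008)]. Theorem 3.1 gives the size of the gain, together with a cost on the diagonal. Put $\beta(t)=\int_0^\infty x\,\nu_t(dx)>0$.

**THEOREM 5.1.** *Assume* (A1), (B1)–(B2) *and* (C1)–(C2).

(a) *We have $\sup|\hat\gamma_+-\hat\gamma|=O_p\{(nm^2h^3)^{-1/2}\}$ and, uniformly on compact subsets of $(0,1)$,*
$$(nm^2h^3)^{1/2}\{\hat\gamma_+(t,t)-\hat\gamma(t,t)\}\xrightarrow{p}\beta(t).$$

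(b) *We have*
$$\|\hat\gamma_+-\gamma\|_{\rm HS}^2=\|\hat\gamma-\gamma\|_{\rm HS}^2-\frac{\|K\|^4\iint\Omega}{2nm^2h^2}+o_p\Big(\frac1{nm^2h^2}+\frac1n\Big).$$

**COROLLARY 5.1.** *If, in addition,* (B3) *holds and $m^2h^3\to0$, then for $t\in(0,1)$,*
$$(nm^2h^3)^{1/2}\{\hat\gamma_+(t,t)-\gamma(t,t)\}\xrightarrow{p}\beta(t),$$
*and the uniform error of $\hat\gamma_+$ has exact order $(nm^2h^3)^{-1/2}$ in probability. In particular:*

Case 1. *If $m/n^{1/4}\to0$ and $h\asymp(nm^2)^{-1/6}$, this order is $(nm^2)^{-1/4}$.*

Case 2. *If $m\asymp n^{1/4}$ and $h\asymp n^{-1/4}$, it is $n^{-3/8}$.*

Case 3. *If $m/n^{1/4}\to\infty$, $m=O(n^{3/8})$ and $h=o(n^{-1/4})$, then $\sqrt n\{\hat\gamma_+(t,t)-\gamma(t,t)\}\xrightarrow{p}\infty$.*

**REMARK 3.** The gain in (b) is exactly half the integral of the first variance component of $\hat\gamma$, which is the leading one for non-dense data. By contrast, the pointwise error of $\hat\gamma$ itself has order $(nm^2)^{-1/3}$ in Case 1 and $n^{-1/2}$ in Case 2. Confidence intervals for $\gamma(t,t)$ based on the normal limit of $\hat\gamma$ should therefore not be centered at $\hat\gamma_+$.

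## 6. Conclusion

On the scale $(nm^2h)^{-1/2}$, the local linear covariance estimator behaves like a Wigner-type matrix. The single equation (3.1) determines its bulk spectrum, its edge, the threshold for a weak component and the effect of deleting negative eigenvalues. Within our assumptions, the sampling plan and the weighing scheme change only the scale.

The results are first-order limits, and we have not assessed them numerically. Since the effective dimension is $1/h$, convergence may be slow. We have not treated an estimated mean, fluctuations at the edge, or bandwidths outside (C2). Finally, $\theta_c$ is a threshold for this estimator at a given bandwidth, and is not a detection limit for all procedures.

## APPENDIX A: ASSUMPTIONS

### A.1. Kernel

(A1) $K$ is a symmetric probability density supported in $[-1,1]$ and is Lipschitz on $\mathbb R$.

### A.2. Design, curves and errors

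(B1) The $T_{ij}$ are i.i.d. with a Lipschitz density $f$ bounded away from zero on $[0,1]$. The $e_{ij}$ are i.i.d. copies of $e$. Curves, times and errors are mutually independent.

(B2) $U$ has Lipschitz paths, both $\|U\|_{\rm Lip}=\|U\|_\infty+\|U'\|_\infty$ and $e$ have moments of all orders, and $\sigma>0$.

(B3) The second partial derivatives of $\gamma$ are bounded.

### A.3. Weights and bandwidth

Put $a_i=N_i(N_i-1)v_i$ and $b_i=nm^2N_i(N_i-1)v_i^2$, so that $\sum a_i=\sum b_i=1$.

(C1) $\max_i(a_i+b_i)=O(1/n)$.

(C2) $h\ge n^{-1/3+\epsilon_0}$ for some $\epsilon_0>0$, and $nm^2h^7\to0$.

Assumption (B3) is used only in Corollary 5.1. For OBS, (C1) is condition (D3c) of Zhang and Wang (2016). For SUBJ, it holds if a fixed fraction of the $N_i$ are $O(\min_jN_j)$. The second part of (C2) says that $h^3=o(\tau)$. For a suitable bandwidth, (C2) allows any $m\le n^{2/3-\epsilon}$.

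## APPENDIX B: DECOMPOSITION OF THE ESTIMATOR

### B.1. Conventions

We write $\|\cdot\|$ for the $L^2$ or operator norm, $\|\cdot\|_1$ for the $L^1$ norm and $\|\cdot\|_{\rm tr}$ for the trace norm. We put $(u\otimes w)x=\langle w,x\rangle u$, and $\lesssim$ means inequality up to a constant. Let
$$\zeta^2=(nm^2h^2)^{-1}+(nmh)^{-1},\qquad\varpi=h^{1/2}+(nh^3)^{-1/4}.$$
By (C1), $m\gtrsim1$, $N_i^2v_i\lesssim1/n$ and $N_iv_i\lesssim1/(nm)$. By (C2), $\varpi\lesssim n^{-c}$ for some $c>0$. Since $(nmh)^{-1}=\tau(nh)^{-1/2}$ and $h^3=o(\tau)$,
$$\zeta^2+h\zeta\lesssim\tau\varpi,\qquad(nmh^2)^{-1}\le\min(\tau\varpi^2,\zeta). \tag{B.1}$$

Define $\gamma_n=\sum_ia_iU_i\otimes U_i$ and, with independent errors $e,e'$,
$$V_n(s,t)=\sum_ib_iE\big[\{(U_i(s)+e)(U_i(t)+e')-\gamma_n(s,t)\}^2\,\big|\,U_1,\dots,U_n\big].$$
For some $C$ and some $\epsilon_n\to0$, with probability tending to one,
$$\max_i\|U_i\|_{\rm Lip}\le n^{\epsilon_n},\qquad\sum_i(a_i+b_i)\|U_i\|_{\rm Lip}^4\le C,\qquad\|V_n-V_1\|_\infty\le\epsilon_n. \tag{B.2}$$
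The first two bounds follow from (B2), (C1) and the law of large numbers. For the third, Chebyshev's inequality gives pointwise convergence, and the second bound makes the $V_n$ uniformly Lipschitz. The same holds under (4.1), with $V_1$ computed from $U^0$.

Throughout Appendices B–E, *we condition on the curves* and treat them as an arbitrary deterministic array satisfying (B.2). The limits do not depend on the array, so they also hold unconditionally.

We write $Y\prec a$ if $(E|Y|^q)^{1/q}\le C_{q,\epsilon}n^\epsilon a$ for all $q\geq1$ and $\epsilon>0$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The statement "$Y=o(1)$ w.o.p." means that $|Y|\le\epsilon$ w.o.p. for each fixed $\epsilon>0$. Our bounds are uniform in the indicated parameters, so we may intersect polynomially many such events.

For a dyadic interval $I$ with $\iota=|I|/h\le1$, let $d_I$ equal $1/|I|$ on its left half and $-1/|I|$ on its right half. There are $(\iota h)^{-1}$ intervals of each length. Markov's inequality and a union bound therefore show that
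$$Y_I\prec\iota\text{ uniformly in }I\quad\Longrightarrow\quad|Y_I|\le n^\epsilon\iota^{3/4}\text{ for all }I,\text{ w.o.p.} \tag{B.3}$$

### B.2. A uniform bound

Write $o=(T,e)$ for an observation. Let $\sum^*\chi=\sum_iv_i\sum_{j\ne l}\chi_i(o_{ij},o_{il})$. For functions on $[0,1]^2$, let $\|\cdot\|_*$ be the supremum norm plus $h^{3/4}$ times the Hölder seminorm of order $3/4$. This norm is submultiplicative.

**LEMMA 1.** *Suppose that $\chi_i(o,o';s,t)$ vanishes unless $|T-s|\le h$ and $|T'-t|\le h$. Suppose also that $|\chi_i|$, and $h$ times its Lipschitz constant in $(s,t)$, are at most $h^{-2}(1+|e|)(1+|e'|)$. Then $\|\sum^*(\chi-E\chi)\|_*\prec\zeta$.*

**PROOF.** Expand an even moment at a fixed $(s,t)$, and view each factor as an edge joining two observations of one subject. The expectation factors over connected components, and vanishes if a component has only one edge.

Each centered factor is bounded by $|\chi_i|+C$. A component with $k\ge2$ edges and $q$ vertices therefore has expectation $O(h^{q-2k})$. Indeed, replacing one $|\chi_i|$ by $C$ saves a factor $h^{-2}$ and frees at most two vertices. Since $2\le q\le k+1$, the sum over placements of the component is at most a constant times
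$$\sum_iv_i^kN_i^qh^{q-2k}\le\sum_i\frac{v_i^2N_i^2}{h^2}\Big(\frac{v_i}{h^2}\Big)^{k-2}+\sum_i\frac{v_i^2N_i^3}{h}\Big(\frac{v_iN_i}{h}\Big)^{k-2}\lesssim\zeta^k,$$
by (B.1). Thus every $L^q$ norm is $O(\zeta)$. The same argument applies to $h$ times a difference quotient. Apply Kolmogorov's continuity inequality on $O(h^{-2})$ overlapping squares of side $2h$, with a moment of arbitrarily high order. □

### B.3. The decomposition

Put $k_x(s)=K_h(x-s)/\int_0^1K_h(u-s)f(u)\,du$. Let $\pi_s$ be the increasing affine function with mean zero and variance one under the probability measure $k_x(s)f(x)\,dx$. Define
$$c(s)=\pi_s(s),\qquad\tilde\ell_x(s)=k_x(s)c(s)\pi_s(x),\qquad\ell_x=k_x+\tilde\ell_x,$$
and let $Lu=\int\ell_xu(x)f(x)\,dx$ and $\tilde Lu=\int\tilde\ell_xu(x)f(x)\,dx$.

The function $c$ is bounded and is $O(h)$ on $[h,1-h]$, so $\|c\|^2\lesssim h$. Both $\ell_x$ and $\tilde\ell_x$ vanish outside $[x-h,x+h]$, are $O(h^{-1})$, and have Lipschitz constants $O(h^{-2})$. Hence
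$$\|\ell_x\|^2\lesssim h^{-1},\qquad\int\langle\ell_x,u\rangle^2dx\lesssim\|u\|^2,\qquad|\langle\ell_x,d_I\rangle|\lesssim\iota/h. \tag{B.4}$$
Because $L1=1$ and $\tilde L1=0$, the functions $Lu$ and $\tilde Lu$ have Lipschitz constants $O(\|u'\|_\infty)$. For the same reason, $|Lu-u|\lesssim h\|u'\|_\infty$ and $|\tilde Lu|\lesssim h|c|\,\|u'\|_\infty$. Finally, since $f$ is Lipschitz,
$$\ell_x(s)f(x)=h^{-1}K_0(s/h,x/h)+O(1)I(|x-s|\le h),\qquad s\le1-h. \tag{B.5}$$
The reflected formula holds near 1. For $s\in[h,1-h]$, the main term is $K_h(x-s)$.

For subject $i$, write $\delta=U_i(T)+e$ and define
$$H_i(o,o')=\{\delta\delta'-\gamma_n(T,T')\}\,\ell_T\otimes\ell_{T'},\qquad y_i(o)=\delta LU_i-\sum_ka_kU_k(T)LU_k.$$
The conditional means of $H_i$ given $o$ and given $o'$ are $H_{i1}=\ell_T\otimes y_i(o)$ and $H_{i2}=y_i(o')\otimes\ell_{T'}$. Let $H_i^\circ=H_i-H_{i1}-H_{i2}+EH_i$, and put
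$$Z_i=\frac{v_i}{\tau}\sum_{j\ne l}H_i^\circ(o_{ij},o_{il}),\qquad W=\sum_iZ_i,$$
$$Q=L\gamma_nL^*,\qquad\Lambda=(Q+\tau)^{-1/2},\qquad F=Q\Lambda^2.$$
The $Z_i$ are independent, centered and self-adjoint. The operator $Q$ is deterministic and positive semidefinite.

**LEMMA 2.** (a) *We have $\operatorname{tr}F=o(1/h)$ and $\langle x,Fx\rangle\le o(1/h)\|x\|_1^2$.*

(b) *We have $\hat\gamma=Q+\tau W+\Xi$, where w.o.p.*
$$\|\Lambda\Xi\Lambda\|=o(1),\qquad\|\Lambda\Xi d_I\|\le(\tau/h)^{1/2}\iota^{3/4}\quad\text{for all }I.$$

**PROOF.** (a) Let $P_J$ project onto step functions with $J=\lceil\tau^{-1/3}\rceil$ equal cells. The identity
$$\langle x,Fx\rangle=\min_{x_1+x_2=x}\{\|x_1\|^2+\langle x_2,Qx_2\rangle/\tau\}$$
gives $F\le P_J+\tau^{-1}P_J^\perp QP_J^\perp$. Now $\|P_Jx\|^2\le J\|x\|_1^2$ and $\sum_ia_i\|P_J^\perp LU_i\|_\infty^2\lesssim J^{-2}$. Both claims follow, since $J+J^{-2}/\tau\lesssim\tau^{-1/3}=o(1/h)$.

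(b) Let $p=(1,\pi_s(T),\pi_t(T'))^\top$ and $\bar p=(1,c(s),c(t))^\top$. Put
$$S={\sum}^*k_T(s)k_{T'}(t)pp^\top,\qquad R={\sum}^*k_T(s)k_{T'}(t)p\,\delta\delta',\qquad\rho=ER.$$
Then $ES=I_3$, and Lemma 1 gives $\|S-I_3\|_*+\|R-S\rho\|_*\prec\zeta$. So w.o.p. $S$ is invertible everywhere, $\hat\gamma$ is continuous, and
$$\hat\gamma=\bar p^\top S^{-1}R=\bar p^\top\rho+\bar p^\top(R-S\rho)+\bar p^\top(S^{-1}-I_3)(R-S\rho). \tag{B.6}$$
We use the identity $k_T(s)k_{T'}(t)\bar p^\top p=\ell_T(s)\ell_{T'}(t)-\tilde\ell_T(s)\tilde\ell_{T'}(t)$. It shows that the first term of (B.6) is $Q-D$, where $D=\tilde L\gamma_n\tilde L^*\geq0$ and $\operatorname{tr}D\lesssim h^3$.

In the second term, split $\delta\delta'-\rho^\top p$ at $\gamma_n(T,T')$. This gives $\sum^*H-c(s)c(t)\Phi_1+\Phi_2$, where
$$\Phi_1={\sum}^*k_T(s)k_{T'}(t)\pi_s(T)\pi_t(T')\{\delta\delta'-\gamma_n(T,T')\},$$
$$\Phi_2={\sum}^*k_T(s)k_{T'}(t)\,\bar p^\top p\,\{\gamma_n(T,T')-\rho^\top p\}.$$
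Both have mean zero. The residual $\gamma_n-\rho^\top p$ is unchanged when a constant is subtracted from $\gamma_n$, and $\gamma_n$ is uniformly Lipschitz. On the smoothing window, the residual is therefore $O(h)$, with Lipschitz constant $O(1)$ in $(s,t)$. Lemma 1 gives $\|\Phi_1\|_*\prec\zeta$ and $\|\Phi_2\|_*\prec h\zeta$.

Let $\Xi_0$ be the sum of $-c(s)c(t)\Phi_1$, $\Phi_2$ and the last term of (B.6). By $\|c\|^2\lesssim h$ and (B.1), w.o.p.
$$\|\Xi_0\|_{\rm HS}\le n^\epsilon\varpi\tau,\qquad\|\Xi_0d_I\|\le n^\epsilon\varpi\tau h^{-1/2}\iota^{3/4}\quad\text{for all }I.$$

Since $\sum_ia_iEH_i=0$, the Hoeffding decomposition gives $\sum^*H=\tau W+B+B^*$, where
$$B=\sum_i\frac{a_i}{N_i}\sum_j\{H_{i1}(o_{ij})-EH_i\}.$$
Thus $\Xi=\Xi_0-D+B+B^*$. For deterministic linear maps $A_1,A_2$, the Marcinkiewicz–Zygmund inequality in Hilbert space and the bound $a_i/N_i\lesssim1/(nm)$ give
$$\|A_1BA_2^*\|_{\rm HS}^2\prec(nm)^{-1}\sup_x\|A_1\ell_x\|^2\operatorname{tr}(A_2QA_2^*).$$
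Also $\langle d_I,(Q+D)d_I\rangle\lesssim\iota^2h^2\lesssim\iota^2\tau/h$ and $\|\Lambda\|^2\le1/\tau$. With part (a), (B.1) and (B.4), these yield
$$\|\Lambda B\Lambda\|\prec\varpi,\qquad\|\Lambda Bd_I\|+\|\Lambda B^*d_I\|\prec\varpi(\tau/h)^{1/2}\iota.$$
They also give $\|\Lambda D\Lambda\|=o(1)$ and $\|\Lambda Dd_I\|=o(1)(\tau/h)^{1/2}\iota$. Now apply (B.3). □

## APPENDIX C: THE OPERATOR $W$

### C.1. Covariance and norm

We use the following result. Let $X$ be a sum of independent, centered, self-adjoint $d\times d$ matrices, each of norm at most $R$. Let $s^2=\|EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2de^{-u}$,
$$\|X\|\le\inf_{A>0}\|A^{-1}+E(XAX)\|+C\{(vs)^{1/2}(\log d)^{3/4}+vu^{1/2}+R^{1/3}(su)^{2/3}+Ru\}, \tag{C.1}$$
where $C$ is universal. This is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3), which builds on Bandeira, Boedihardjo and van Handel (2023). We have expressed the norm of the free model by the formula of Lehner (1999).

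For a bounded operator $A$, define $\mathcal S[A]=E(WAW)$ and
$$\mathcal S_0[A]=h\sum_ib_iE(H_iAH_i^*),\qquad\mathcal S_1[A]=h\sum_ib_iE\{\langle\ell_T,A\ell_T\rangle\,y_i\otimes y_i\}.$$
Explicitly,
$$\mathcal S_0[A]=Lw_AL^*,\qquad w_A(t)=\int\frac{V_n(t,s)}{f(t)f(s)}\;hf(s)^2\langle\ell_s,A\ell_s\rangle\,ds. \tag{C.2}$$
By (B.4) and the singular value decomposition of $A$,
$$\|\mathcal S_0[A]\|\lesssim\min(\|A\|,\,h\|A\|_{\rm tr}). \tag{C.3}$$

**LEMMA 3.** *Let $A$ be deterministic.*

(a) *$\|Z_i\|_{\rm HS}\prec(nh)^{-1/2}$ and $E\langle A,Z_i\rangle_{\rm HS}^2\prec(h/n)\|A\|_{\rm HS}^2$.*

(b) *$\|\mathcal S[A]-\mathcal S_0[A]+\mathcal S_1[A]\|\prec h^{1/2}\|A\|$.*

(c) *If $C^{-1}\le A\le C$, then $\|W\|\le\|A^{-1}+\mathcal S_0[A]\|+o(1)$ w.o.p. In particular, $\|W\|\lesssim1$ w.o.p., and $\|W\|$ has bounded moments of every order.*

**PROOF.** (a) The kernel $H_i^\circ$ is centered in each argument, and $\|H_i\|_{\rm HS}\prec h^{-1}$. Two applications of Burkholder's inequality in Hilbert space give $\|Z_i\|_{\rm HS}\prec N_iv_i/(\tau h)\lesssim(nh)^{-1/2}$. Terms with different unordered index pairs are uncorrelated, and $N_i(N_i-1)v_i^2/\tau^2=hb_i$. Hence $E\langle A,Z_i\rangle_{\rm HS}^2\le2hb_iE\langle A,H_i\rangle_{\rm HS}^2$, and (B.4) gives the second claim.

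(b) For the same reason,
$$\mathcal S[A]=h\sum_ib_iE(H_i^\circ AH_i^{\circ*}+H_i^\circ AH_i^\circ).$$
Drop the index $i$. For any bilinear map $\Phi$, orthogonality gives
$$E\Phi(H^\circ,H^\circ)=E\Phi(H,H)-E\Phi(H_1,H_1)-E\Phi(H_2,H_2)+\Phi(EH,EH).$$
The terms $E(HAH^*)$ and $E(H_2AH_2^*)$ produce $\mathcal S_0$ and $\mathcal S_1$. For the others, take $\|A\|=1$ and note that $\|y\|\lesssim n^\epsilon(1+|e|)$. By (B.4), the operator $E(H_1AH_1^*)=E\{\langle y,Ay\rangle\ell_T\otimes\ell_T\}$ has norm $\prec1$, as do the terms in $EH$. The operator $E(H_1AH_1)=E\{\langle y,A\ell_T\rangle\ell_T\otimes y\}$ has norm $\prec h^{-1/2}$, as does $E(H_2AH_2)$. Finally, for unit vectors $u,w$,
$$|\langle u,E(HAH)w\rangle|\prec\iint|\langle u,\ell_x\rangle\langle\ell_{x'},A\ell_x\rangle\langle\ell_{x'},w\rangle|\,dx\,dx'\lesssim\Big(\int\|A\ell_x\|^2dx\Big)^{1/2}\lesssim h^{-1/2}.$$

(c) Let $P_n$ project onto step functions with $n$ equal cells. Since $\|\ell_x-P_n\ell_x\|\lesssim n^{-1}h^{-3/2}$, the argument for (a) gives $\|W-P_nWP_n\|_{\rm HS}\prec n^{-1}h^{-3/2}$. Replace each $Z_i$ by $Z_iI(\|Z_i\|\le n^{-1/4})$ minus its mean, compress by $P_n$, and call the sum $X$. By (a), $\|W-X\|=o(1)$ w.o.p.

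Truncating and centering cannot increase variances, or $E(Z_iA'Z_i)$ for $A'\ge0$. So (C.1) applies with $d=n$, $s\lesssim1$, $v^2\prec h$, $R=2n^{-1/4}$ and $u=\log^2n$, and its error term is $o(1)$.

Use $P_nAP_n$ in the infimum. On the range of $P_n$, its inverse is at most $P_nA^{-1}P_n$. Since $\mathcal S_1$ preserves positivity, (b) and (C.2) give $\mathcal S[P_nAP_n]\le\mathcal S_0[A]+o(1)$. This proves the bound. For the last assertions, take $A$ to be the identity and use the crude bound $\|W\|\prec n$ on the exceptional event. □

### C.2. Products

**LEMMA 4.** *Let $\Psi=A_0WA_1\cdots WA_p$, where $p$ is fixed and the $A_k$ are deterministic with $\|A_k\|\lesssim1$. Write $\Psi=\Psi_k^-W\Psi_k^+$ for the splitting at the $k$th factor $W$. Let $x,x'$ be deterministic and bounded in $L^2$.*

(a) *$\langle x',(\Psi-E\Psi)x\rangle\prec h^{1/2}$.*

(b) *If $\max_i|\langle LU_i,x\rangle|\lesssim n^{-c}$ for some $c>0$, then*
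$$E(\Psi W)x=\sum_{k=1}^pE(\Psi_k^-)\,\mathcal S_0[E\Psi_k^+]\,x+o(1).$$

**PROOF.** (a) Removing $Z_i$ from $W$ changes $\langle x',\Psi x\rangle$ by $\langle G_i,Z_i\rangle_{\rm HS}+R_i$. Here $G_i$ is a function of $W-Z_i$, $\|G_i\|_{\rm HS}\prec1$ and $R_i\prec(nh)^{-1}$. By Lemma 3(a), the martingale obtained by revealing $Z_1,\dots,Z_n$ has increments $\prec(nh)^{-1/2}\le h$. Its total conditional variance is $\prec h+(nh^2)^{-1}\le2h$. Apply the Burkholder–Rosenthal inequality with moments of high order.

(b) Write $E(\Psi W)=\sum_iE(\Psi Z_i)$ and expand $\Psi$ around $W-Z_i$. The term of order zero has mean zero. In the terms of order one, replace both explicit factors $Z_i$ by one independent copy, and then replace $W-Z_i$ by $W$. All errors are of third order in $Z_i$ and its copy, so they total $\prec n(nh)^{-3/2}=(nh^3)^{-1/2}$. Thus
$$E(\Psi W)=\sum_kE\{\Psi_k^-\mathcal S[\Psi_k^+]\}+o(1),$$
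where the deterministic linear map $\mathcal S$ is evaluated at the random argument $\Psi_k^+$.

The condition on $x$ gives $\|\mathcal S_1[A]x\|\prec n^{-c}\|A\|$. By Lemma 3(b), we may therefore replace $\mathcal S$ by $\mathcal S_0$. Finally, (a) and (C.2) give $\|\mathcal S_0[\Psi_k^+-E\Psi_k^+]\|\prec h^{1/2}$. □

### C.3. Local limits

Call a deterministic $x$ *local* if $\|x\|\lesssim1$ and $x$ is supported in an interval of length $O(h)$. Then $\|x\|_1\lesssim h^{1/2}$, so Lemma 4(b) applies. If $\|A\|\lesssim1$, then $\mathcal S_0[A]x$ is again local.

For $t\in(0,1)$, let $\mathcal A_t$ be convolution with $K*K$ on $L^2(\mathbb R)$; its spectrum is $[0,1]$. Let $\mathcal A_0=\mathcal A_1=K_0K_0^*$ on $L^2[0,\infty)$; its norm is $c_K$. For $u$ in the corresponding space, put $x_{t,u}(s)=h^{-1/2}u((s-t)/h)$, with $1-s$ in place of $s-t$ when $t=1$.

The following statements are uniform when $u$ has bounded norm and support in a fixed compact set, and $t$ is an endpoint or lies in a compact subset of $(0,1)$. By (B.5), for continuous $q$,
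$$LqL^*x_{t,u}=q(t)\,x_{t,\mathcal A_tu}+o(1),\qquad h^{1/2}f(s)\ell_s=x_{s,K}+o(1)\quad(0<s<1). \tag{C.4}$$
Define polynomials in $y$ by $M_0=1$, $M_1=0$ and
$$M_p(t,y)=y\sum_{a+b=p-2}q_a(t)M_b(t,y),\qquad q_a(t)=\int_0^1\Omega(t,s)\int yM_a(s,y)\,\kappa(dy)\,ds. \tag{C.5}$$
Their coefficients are nonnegative and continuous in $t$, and $M_p=0$ for odd $p$.

**LEMMA 5.** *For each fixed $p$:*

(a) *$E(W^p)x_{t,u}=x_{t,M_p(t,\mathcal A_t)u}+o(1)$ and $\|\mathcal S_0[EW^p]-Lq_pL^*\|=o(1)$.*

(b) *For local $x$, $\|F^{1/2}W^px\|=o(1)$ w.o.p.*

**PROOF.** (a) The first claim is trivial for $p=0,1$. If it holds for $p$, then (C.4) gives
$$hf(s)^2\langle\ell_s,E(W^p)\ell_s\rangle\to\int yM_p(s,y)\,\kappa(dy)$$
boundedly on $(0,1)$. By (C.2), the second claim then holds for $p$. Lemma 4(b) gives
$$E(W^p)x=\sum_{a+b=p-2}E(W^b)\,\mathcal S_0[EW^a]\,x+o(1).$$
Together with (C.4) and (C.5), this completes the induction.

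(b) We show by induction on $b$ that $E(W^aFW^b)x=o(1)$ for all $a$ and all local $x$. For $b=0$, this follows from Lemma 2(a). For $b\ge1$, apply Lemma 4(b). If $F$ falls inside $\mathcal S_0$, the term is $O(h\operatorname{tr}F)=o(1)$ by (C.3). Otherwise the term is $E(W^aFW^{b'})$ applied to a local vector, with $b'<b$. Now take $a=b=p$ and use Lemma 4(a). □

**PROOF OF PROPOSITION 3.1.** The assertion does not involve the sampling plan, so take any plan satisfying (C1)–(C2). Let $\|W\|\le C$ w.o.p., and let $\sum_pc_px^p$ be a polynomial that is nonnegative on $[-C,C]$. Lemmas 4(a) and 5(a) give $\langle u,\sum_pc_pM_p(t,\mathcal A_t)u\rangle\ge0$ for all compactly supported $u$. Hence $\sum_pc_pM_p(t,y)\ge0$ for all $y\in\operatorname{sp}\mathcal A_t$.

By the Riesz representation theorem, for such $(t,y)$ the $M_p(t,y)$ are the moments of a probability measure $\nu_{t,y}$ on $[-C,C]$. It is symmetric and weakly continuous in $(t,y)$. Let $z_0$ be the supremum of the union of all these supports, including those for $t=0,1$.

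For $z>z_0$, put $G_z=\sum_pM_pz^{-p-1}$ and $g_z=\sum_aq_az^{-a-1}$. Then $G_z$ is the Stieltjes transform of $\nu_{t,y}$, so $0<G_z\le1/(z-z_0)$. The recursion (C.5) gives $zG_z=1+yg_zG_z$. Therefore
$$G_z(t,y)=\frac1{z-yg_z(t)},\qquad yg_z(t)\le z_0\quad(y\in\operatorname{sp}\mathcal A_t), \tag{C.6}$$
and $g_z$ is an admissible solution of (3.1).

Conversely, let $g$ be admissible at some $z>0$. By induction in (C.5), the partial sums of the two series are bounded by $1/(z-yg)$ and $g$, respectively. The series thus converge, which forces $z\ge z_0$ and $g_z\le g$. Hence $z_0=z_*$.

The remaining claims follow from $M_2(t,y)=y\|K\|^2\int\Omega(t,s)\,ds$ and $\int|x|\,d\nu_{t,y}\le M_2^{1/2}\lesssim y^{1/2}$. □

## APPENDIX D: BULK OF THE SPECTRUM

Put $X=\hat\gamma/\tau$. Lemmas 2(b) and 3(c) give $Q+\tau\le2\tau(X+C)$ w.o.p. Hence $X\ge-C$, and
$$\|\Lambda^{-1}\psi(X)\|^2\lesssim\tau\quad\text{whenever }(1+|x|)|\psi(x)|^2\text{ is bounded on }[-C,\infty). \tag{D.1}$$

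**LEMMA 6.** *Let $\psi$ be continuous and vanish at infinity, and put $\psi_t(y)=\int\psi\,d\nu_{t,y}$. Then w.o.p.*
$$\langle x_{t,u},\psi(X)x_{t,u}\rangle=\langle u,\psi_t(\mathcal A_t)u\rangle+o(1).$$

**PROOF.** With $W$ in place of $X$, this follows from Lemmas 4(a) and 5(a) by polynomial approximation. Resolvents span a dense subspace of $C_0(\mathbb R)$. It therefore suffices to compare $(X-z)^{-1}x$ with $w=(W-z)^{-1}x$, for fixed nonreal $z$ and local $x$.

Lemma 5(b) and polynomial approximation give $\|Fw\|=o(1)$. Since $w-Fw=\tau\Lambda^2w$,
$$(X-z)(w-Fw)=x+(1+z-W)Fw+\Xi\Lambda^2w.$$
Apply $(X-z)^{-1}$ to both sides. By (D.1), the last term contributes at most
$$\|(X-z)^{-1}\Lambda^{-1}\|\,\|\Lambda\Xi\Lambda\|\,\|\Lambda w\|=o(1).$$
Thus $(X-z)^{-1}x=w+o(1)$. □

The next lemma passes from averages to point values. Fix $C_1>0$. Let $\Pi$ be the spectral projection of $X$ on $(-\infty,C_1]$, and put $u_I=1_I/|I|$.

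**LEMMA 7.** *W.o.p., for all dyadic $I$ with $\iota\le1$ and all $t\in I$,*
$$h\sum_{k:\,\hat\lambda_k\le C_1\tau}|\hat\lambda_k/\tau|\,\{\hat\phi_k(t)-\langle\hat\phi_k,u_I\rangle\}^2\lesssim\iota^{1/6}.$$

**PROOF.** We first show that $\|Wd_I\|\lesssim h^{-1/2}\iota^{2/3}$ for all $I$, w.o.p. The function $x\mapsto\langle\ell_x,d_I\rangle$ is supported in an interval of length $3h$. By (B.4) and the boundedness of $V_n$,
$$E\|Wd_I\|^2\le2h\sum_ib_iE\|H_id_I\|^2\lesssim\iota^2/h.$$
As in Lemma 3(a), $\|Z_id_I\|\prec(nh)^{-1/2}h^{-1/2}\iota$. Rosenthal's inequality then gives $\|Wd_I\|\prec h^{-1/2}\iota$. For $\iota<h^{1/5}$, the desired bound follows from (B.3). For $\iota\ge h^{1/5}$, it follows from Lemma 4(a), which gives
$$\|Wd_I\|^2-E\|Wd_I\|^2\prec h^{1/2}(\iota h)^{-1}\le h^{1/30}\iota^{4/3}/h.$$

Next, (D.1) and Lemma 2(b) give
$$\|\Pi Qd_I\|+\|\Pi\Xi d_I\|\lesssim\tau^{1/2}\{\langle d_I,Qd_I\rangle^{1/2}+\|\Lambda\Xi d_I\|\}\lesssim\tau h^{-1/2}\iota^{3/4}.$$
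Therefore
$$\langle d_I,|\Pi X|d_I\rangle\le\|d_I\|\,\|\Pi Xd_I\|\lesssim\iota^{1/6}/h.$$
Along dyadic intervals decreasing to $t$, successive $u_I$ differ by $\pm d_I$. Sum the resulting geometric series in the seminorm $\langle\cdot,|\Pi X|\cdot\rangle^{1/2}$. The claim follows from the continuity of each $\hat\phi_k$ and Fatou's lemma. □

In particular, the series defining $\hat\gamma_+$ converges uniformly w.o.p.

**PROOF OF THEOREM 3.1.** Choose $C_1$ to the right of the support of $\psi$. Lemma 7 with $\iota\in(1/2,1]$, together with $\|\Pi X\|\lesssim1$, shows that w.o.p.
$$\sup_{t\in[0,1]}h\sum_{k:\,\hat\lambda_k\le C_1\tau}|\hat\lambda_k/\tau|\,\hat\phi_k(t)^2\lesssim1.$$
This proves the uniform bound.

Fix a small $\eta>0$, and let $I\ni t$ be dyadic with $\iota\in(\eta/2,\eta]$. By Lemma 7 and the Cauchy–Schwarz inequality,
$$h\sum_k\psi(\hat\lambda_k/\tau)\hat\phi_k(t)^2=h\langle u_I,\psi(X)u_I\rangle+O(\eta^{1/12}).$$
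Here $h^{1/2}u_I=x_{t',u}$, where $t'$ is the left endpoint of $I$ and $u=\iota^{-1}1_{[0,\iota]}$. There are $O(1/h)$ such intervals. By Lemma 6, uniformly for $t$ in a compact subset of $(0,1)$, the first term on the right is
$$\frac1{2\pi}\int|\hat u(\omega)|^2\,\psi_{t'}(\hat K(\omega)^2)\,d\omega+o(1).$$
The integrand is bounded by $C|\hat K(\omega)|$, and $|\hat u|\to1$ locally uniformly as $\eta\to0$. Let $n\to\infty$ and then $\eta\to0$. Integrating over $t$, with the uniform bound near the endpoints, gives the last claim. □

## APPENDIX E: EXTREME EIGENVALUES

**LEMMA 8.** *$\|W\|\le z_*+o(1)$ w.o.p.*

**PROOF.** Fix $z>z_*$ and let $\mathcal T=Lg_zL^*$. By (B.5) and (C.6), every local $x$ satisfies $\langle x,\mathcal Tx\rangle\le\{z_*+o(1)\}\|x\|^2$. If $x$ is supported in $[h,1-h]$, this uses $g_z\le z_*$. Otherwise it uses $c_Kg_z(t)\le z_*$ for $t=0,1$.

To pass to general $x$, choose functions $\chi_j$ with $\sum_j\chi_j^2=1$, supports of length at most $2Rh$ and Lipschitz constants $O(1/(Rh))$, at most two being nonzero at any point. The kernel of $\mathcal T-\sum_j\chi_j\mathcal T\chi_j$ is
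$$\tfrac12\,\mathcal T(s,t)\sum_j\{\chi_j(s)-\chi_j(t)\}^2.$$
Since $|\mathcal T(s,t)|\lesssim h^{-1}I(|s-t|\le2h)$, this operator has norm $O(R^{-2})$. As $R$ is arbitrary, $\|\mathcal T\|\le z_*+o(1)$.

Now take $A=(z-\mathcal T)^{-1}$. Its Neumann series and (C.4) give
$$hf(s)^2\langle\ell_s,A\ell_s\rangle\to\int\frac{y}{z-yg_z(s)}\,\kappa(dy)$$
boundedly on $(0,1)$. By (C.2) and (3.1), $\mathcal S_0[A]=\mathcal T+o(1)$. Lemma 3(c) yields $\|W\|\le z+o(1)$. □

**PROOF OF THEOREM 4.1.** By Lemma 2(b), $X\ge\{1-o(1)\}Q/\tau+W-o(1)$. By Lemma 8, this is at least $-z_*-o(1)$.

For the reverse bound, let $\psi\ge0$ be continuous, supported in a small neighborhood of $-z_*$, and positive at $-z_*$. Since $z_*=z_0$, we have $\psi_t(y)>0$ for some $t\in[0,1]$ and $y\in\operatorname{sp}\mathcal A_t$. The function $\psi_t$ is continuous, so $\langle u,\psi_t(\mathcal A_t)u\rangle>0$ for some compactly supported $u$. Lemma 6 then shows that $\psi(X)\ne0$ w.o.p. Thus $X$ has an eigenvalue in every fixed neighborhood of $-z_*$. By symmetry of the $\nu_{t,y}$, the same holds at $+z_*$. □

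**PROOF OF THEOREM 4.2.** We may add to (B.2) that $\sum a_iU_i^0\otimes U_i^0$ converges to the covariance of $U^0$, that $\sum a_i\xi_iU_i^0\to0$ and $\sum a_i\xi_i^2\to1$, and that $\max_i|\xi_i|\le n^{\epsilon_n}$.

*Step 1: removing the large components.* Let $P$ project onto $L\mathcal R$. By (B.5), $L$ and $L^*$ converge strongly to the identity. Hence $P^\perp\to P_0^\perp$ in norm, and $\phi_n=P^\perp\phi\to\phi$. Put
$$W'=P^\perp WP^\perp,\qquad Y_\theta=W'+\theta\,\phi_n\otimes\phi_n.$$
Expand $Q$ according to (4.1). The part coming from the $U_i^0$ lies between two positive multiples of $P$. The cross term is bounded as a quadratic form by $o(1)(P+\tau)$, and so is $\Xi$. The remaining part is $\theta\tau\phi_n\otimes\phi_n+o(\tau)$. Also $\pm(W-W')\lesssim\tau^{-1/2}P+\tau^{1/2}$. Therefore, for positive constants $c_1,c_2$, w.o.p.
$$\frac{c_1}\tau P+Y_\theta-o(1)\le X\le\frac{c_2}\tau P+Y_\theta+o(1).$$
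The min–max principle gives $\hat\lambda_{r+1}/\tau=\lambda_{\max}(Y_\theta)+o(1)$, while the first $r$ eigenvalues of $X$ diverge.

Inversion reverses operator inequalities. So, for a large constant $C$,
$$\|(X+C)^{-1}-P^\perp(Y_\theta+C)^{-1}\|=o(1).$$
Applying this difference to $\hat\phi_{r+1}$ gives $P\hat\phi_{r+1}=o(1)$, and then
$$\|\{Y_\theta-\lambda_{\max}(Y_\theta)\}\hat\phi_{r+1}\|=o(1). \tag{E.1}$$

*Step 2: the spectral measure of $W'$ at $\phi_n$.* For unit $x$ in the range of $P^\perp$, we have $\max_i|\langle LU_i,x\rangle|\prec\tau^{1/2}$, so Lemma 4(b) applies. The operator $P^\perp W'^a-W^a$ has bounded rank. By (C.3) and Lemma 5(a), uniformly in such $x$ and for $p\geq2$,
$$E(W'^p)x=\sum_{a+b=p-2}E(W'^b)P^\perp Lq_aL^*x+o(1).$$
By induction, $E(W'^p)$ converges strongly on $\mathcal R^\perp$ to an operator $R_p$. Here $R_0$ is the identity, $R_1=0$ and $R_p=\sum_{a+b=p-2}R_bP_0^\perp q_a$. It follows that $\sum_p\langle\phi,R_p\phi\rangle z^{-p-1}=\Theta(z)$ for large $z$.

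By Lemmas 4(a) and 8, the spectral measure of $W'$ at $\phi_n$ converges weakly in probability to a probability measure on $[-z_*,z_*]$. By (C.6), $\Theta$ is real analytic on $(z_*,\infty)$, so it is the Stieltjes transform of this measure on that whole interval. In particular, it decreases strictly to zero. Moreover, $\Theta_n(z)=\langle\phi_n,(z-W')^{-1}\phi_n\rangle$ and its derivative converge in probability to $\Theta$ and $\Theta'$, locally uniformly on $(z_*,\infty)$.

*Step 3: the rank-one perturbation.* A number $z>\|W'\|$ is an eigenvalue of $Y_\theta$ exactly when $\theta\Theta_n(z)=1$. Its unit eigenvector is proportional to $(z-W')^{-1}\phi_n$, and its squared inner product with $\phi_n$ is $\Theta_n(z)^2/|\Theta_n'(z)|$. All other eigenvalues are at most $\|W'\|$. Together with (E.1), this proves (b).

If $\theta\le\theta_c$, then $\theta\Theta<1$ on $(z_*,\infty)$, so $\lambda_{\max}(Y_\theta)\le z_*+o_p(1)$. The proof of Theorem 4.1 supplies an eigenvalue of $X$ near $z_*$. Hence $\hat\lambda_{r+1}/\tau\xrightarrow{p}z_*$. By (E.1),
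$$z_*+o_p(1)\ge\langle\hat\phi_{r+1},Y_{\theta_c}\hat\phi_{r+1}\rangle=z_*+(\theta_c-\theta)\langle\hat\phi_{r+1},\phi_n\rangle^2+o_p(1),$$
which completes (a).

*Step 4: positivity of $\theta_c$.* We adapt a standard argument for quadratic vector equations [Ajanki, Erdős and Krüger (2019)]. For $z>z_*$, the function $d_z=-\partial_zg_z$ is positive and continuous. Differentiating (3.1) gives
$$d_z(t)=\int\Omega(t,s)\int\frac{y\{1+yd_z(s)\}}{\{z-yg_z(s)\}^2}\,\kappa(dy)\,ds.$$
Taking the minimum over $t$ shows that
$$\iint\frac{y^2}{\{z-yg_z(s)\}^2}\,\kappa(dy)\,ds\le\frac1{\min\Omega}.$$
Since $\Omega$ is Lipschitz and positive and $g_z\le z_*$, equation (3.1) makes $g_z$ Lipschitz uniformly in $z$.

Let $\Delta=z-\max g_z$, and recall that $\hat K(\omega)^2\ge1-\omega^2$. For $z\le z_*+1$, the last integral is at least a constant times
$$\int_0^{1/2}\!\!\int_0^{1/2}(\Delta+s+\omega^2)^{-2}\,ds\,d\omega,$$
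which diverges as $\Delta\to0$. So $\Delta$ is bounded away from zero, and $\Theta(z)\le1/\Delta$ stays bounded as $z\downarrow z_*$. □

**PROOF OF COROLLARY 4.1.** Combine Theorem 4.1 with Theorem 4.2 for $\theta=0$. By Step 1 above, the first $r$ eigenvalues are bounded away from zero, while $\tau\to0$. □

## APPENDIX F: DELETING THE NEGATIVE EIGENVALUES

We now remove the conditioning. By (B2) and (C1), the expected squared norm of $\gamma_n-\gamma$ in the Hilbert space $H^1\otimes H^1$ is $O(1/n)$. The Sobolev space $H^1[0,1]$ embeds boundedly in $C[0,1]$, and its embedding in $L^2$ is Hilbert–Schmidt. Therefore
$$\|\gamma_n-\gamma\|_\infty+\|\gamma_n-\gamma\|_{\rm tr}=O_p(n^{-1/2}). \tag{F.1}$$

**PROOF OF THEOREM 5.1.** Put $\hat\gamma_-=\hat\gamma_+-\hat\gamma\ge0$. Apply Theorem 3.1 to $\psi(x)=\max(-x,0)$, cut off continuously below $-z_*-1$. By Theorem 4.1, the cutoff has no effect with probability tending to one. This gives (a), since $\nu_t$ is symmetric and a positive semidefinite kernel is bounded by the supremum of its diagonal.

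For (b), the orthogonality of $\hat\gamma_+$ and $\hat\gamma_-$ gives
$$\|\hat\gamma-\gamma\|_{\rm HS}^2-\|\hat\gamma_+-\gamma\|_{\rm HS}^2=\|\hat\gamma_-\|_{\rm HS}^2+2\operatorname{tr}(\gamma\hat\gamma_-).$$
Theorem 3.1 for $\psi^2$ and Proposition 3.1 show that
$$\|\hat\gamma_-\|_{\rm HS}^2=\frac{\tau^2}h\Big\{\frac12\|K\|^4\iint\Omega+o_p(1)\Big\}.$$
It remains to bound the trace. By (D.1) and Lemma 2(a),
$$\operatorname{tr}(Q\hat\gamma_-)\le\|\Lambda^{-1}\hat\gamma_-^{1/2}\|^2\operatorname{tr}F=o_p(\tau^2/h).$$
Next, $\gamma_n\le2Q+2\sum_ia_i(U_i-LU_i)\otimes(U_i-LU_i)$, and the last sum has trace $O_p(h^2)$. Since $\|\hat\gamma_-\|=O_p(\tau)$, (F.1) gives
$$\operatorname{tr}(\gamma\hat\gamma_-)=o_p(\tau^2/h)+O_p(\tau h^2+\tau n^{-1/2})=o_p(\tau^2/h+1/n).\qquad\square$$

**PROOF OF COROLLARY 5.1.** In (B.6), $\bar p^\top\rho$ is a local linear fit to $\gamma_n$. This fit reproduces affine functions and is bounded in the supremum norm. By (B3), (F.1) and Lemma 1, for every $\epsilon>0$,
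$$\sup|\hat\gamma-\gamma|=O_p(h^2+n^{-1/2}+n^\epsilon\zeta).$$
By (C2), $h^2=o(\tau/h)$. The condition $m^2h^3\to0$ gives $n^{-1/2}=o(\tau/h)$, and hence
$$\zeta^2=h(\tau/h)^2+h^{1/2}(\tau/h)n^{-1/2}\lesssim h^{1/2}(\tau/h)^2.$$
So $\sup|\hat\gamma-\gamma|=o_p(\tau/h)$, and Theorem 5.1(a) applies. The three cases follow by substitution. □
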